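# Expand and Connect: Nearest-Neighbor Graphs Inherit Population Expansion in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the neighborhood graph on which many methods for source-free unsupervised domain adaptation (SFUDA) are trained. The theory of these methods assumes that each class *expands* in the population, at a radius so small that no two samples are neighbors. The algorithms instead use the $K$ nearest neighbors in a memory bank of $n$ features, and it has been argued that this step suffers from the curse of dimensionality. We prove that high dimension closes the gap. Suppose that a class expands under small Euclidean perturbations and has $C\log^8 n$ directions whose standard deviation is comparable to its expansion length. Then its nearest-neighbor graph is a nearly optimal expander once $K\ge C\log n$. No density, smoothness, convexity or hypothesis class is assumed. For several such classes, possibly overlapping, that share these directions and whose means are not too far apart, the whole graph is close in operator norm to a degree-corrected block model. Hence every labeling that is consistent among neighbors is nearly constant on each class. If the classes have distinct neighbor profiles and the confident pseudo-labels have the right plurality in each class, a polynomial-time method corrects nearly all source errors, even when a constant fraction of the neighbors come from wrong classes. We also show that a polylogarithmic dimension is necessary.

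## 1 Introduction

A model trained on one domain often has to be deployed on another, where labels are missing and the original data cannot be shared. SFUDA asks how to adapt the model in this situation.

Two kinds of information are commonly used. *Global* methods fit class-level pseudo-labels [2]. *Local* methods make each prediction agree with those of the nearest features in a memory bank [3]. Divide and Contrast (DaC) [1] combines them. Its authors observe that the local approach can form spurious clusters and can preserve the bias of the source model. They support their design with a risk bound based on the expansion assumption of [4, 5].

That bound and the algorithm use different neighborhoods. The bound concerns small balls in the population, whereas the algorithm uses $K$ nearest samples. In high dimension, the small balls around the samples are pairwise disjoint. For this reason Wei et al. [4] argue that nearest-neighbor methods suffer from the curse of dimensionality, and they rely on a parametric model to carry expansion from the population to the sample. This leaves open whether the expansion assumption says anything about the graph that local methods use.

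We show that it determines the large-scale structure of this graph when the classes are high-dimensional. The obstacle is that neighbor selection is a hard threshold, placed in the tail of the distribution of distances at probability $K/n$. If many distances are nearly tied there, a tiny move of the query replaces its neighbors, and a class can split. Our key observation is that such ties would give the mean of the neighbors, viewed as a function of the query, a large and nearly constant Jacobian. Expansion would then force this mean to be nearly linear, and hence long. But expansion also keeps the mean of every subpopulation of mass $K/n$ close to the class mean. In high dimension these two conclusions conflict.

Our contributions are: 1) a proof that the nearest-neighbor graph of expanding, high-dimensional classes is nearly a block model, under a bound on the distances between class means; 2) under the same assumptions, asymptotically optimal empirical expansion and a bound that excludes spurious clusters; 3) an adaptation method whose error has no term for the impurity of the neighbors, given distinct neighbor profiles and correct pluralities; 4) examples showing that the dimension condition and the global step are both needed.

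## 2 Related Work

**Expansion and Self-training.** Expansion was introduced for co-training in [6] and developed for self-training, subpopulation shift and weak supervision in [4, 5, 7]. These guarantees, like that of [1], use population neighborhoods. Their finite-sample versions pass through a hypothesis class or a learner for one. Oberman [8] proves fast transductive rates in the number of true labels on an augmentation graph. We derive the structure of the empirical graph itself.

**Nearest-neighbor and Geometric Graphs.** Classical connectivity results [9, 10] work in fixed dimension and cover the support with small cells. In high dimension, expansion and clustering are known for threshold graphs on the sphere [11] and on spherical Gaussian mixtures [12]. Dense matrices of smooth kernels can be analyzed under concentration of measure alone [13], by a Taylor expansion that does not apply to a hard threshold in the tail. To our knowledge, no earlier result obtains expansion of the sparse nearest-neighbor graph from population expansion and covariance conditions alone. Points of very large in-degree, called hubs, are documented in [14]. Our result allows them.

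**Techniques.** Lemma A.1 is a finite-radius form of the concentration and moment bounds of [15, 16]. The argument against ties, Lemma A.3, was suggested by Stein kernels under a spectral gap [17]. It is related to the central limit theorem for inner products of log-concave vectors [18], but we need multiplicative control in the tail. The sampling step uses the matrix Chernoff bound [21] and the decoupling device of [22]. The spectral step of Section 4 is standard [19, 20]. What is new there is that it provably applies to this graph.

## 3 Preliminaries and Analysis

**Preliminary.** There are $M$ classes and $n$ target samples, with unknown labels $y_1,\dots,y_n\in[M]$. We condition on these labels and assume that each $V_a=\{i:y_i=a\}$ is nonempty. The features $x_i\in\mathbb R^d$ are independent, and $x_i$ has law $\mu_{y_i}$. The class $\mu_a$ has mean $m_a$ and covariance $\Sigma_a$. Classes may overlap.

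Fix $1\le K<n$. Set $W_{ij}=1/K$ if $x_j$ is one of the $K$ Euclidean nearest neighbors of $x_i$ among the other samples, and $W_{ij}=0$ otherwise. Ties are broken arbitrarily. For unit-norm features these are the cosine neighbors of [1, 3]. Define

$$h_j=\sum_iW_{ij},\qquad \Delta=\operatorname{diag}(1+h_j),\qquad\text{so that }\operatorname{tr}\Delta=2n.$$

Let $P$ be the orthogonal projection that averages a vector over each $V_a$. The *neighbor profile* $\pi_a$ is the average of the rows of $W$ indexed by $V_a$. The empirical consistency error of a labeling $f$ is

$$\widehat{\mathcal R}(f)=\frac1n\sum_{i,j}W_{ij}\mathbf 1[f_i\ne f_j].$$

The letters $C,c$ denote positive universal constants, and $\|\cdot\|$ is the operator norm.

**Assumptions.** We use the following form of expansion.

**Definition 3.1** ($(r,\gamma)$-expansion). Let $r>0$ and $\gamma\in(0,1]$. A probability measure $\mu$ is $(r,\gamma)$-expanding if every Borel set $S$ with $\mu(S)\le1/2$ satisfies
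$$\mu\{x:\operatorname{dist}(x,S)\le r\}\ge(1+\gamma)\mu(S).$$
We call $\ell=r/\gamma$ the expansion length.

This is the $(1/2,1+\gamma)$-expansion of [4], with Euclidean balls of radius $r/2$ and no further augmentation. For these balls it follows from the constant expansion used in [1], taken with $q=0$ and required of sets of mass at most $1/2$. Our assumptions are:

- **(E)** Every $\mu_a$ is $(r,\gamma)$-expanding.
- **(H)** There are a rank-$k$ orthogonal projection $\Pi$ and numbers $\lambda\in(0,1]$, $D\ge0$ such that $\Sigma_a\succeq\lambda\ell^2\Pi$ and $|m_a-m_b|\le D\ell$ for all $a,b$.

For an accuracy $\varepsilon\in(0,1)$ and a sufficiently large universal constant $C_0$, we require

$$K\ge\frac{C_0\log n}{\varepsilon^2},\qquad k\lambda^6\ge\frac{C_0\log^8n}{\varepsilon^4},\qquad D\le\frac{\varepsilon\sqrt{k\lambda^3}}{C_0\log^2n}.\tag{1}$$

For one class, $D=0$, and (H) only says that the $k$-th eigenvalue of the covariance is at least $\lambda\ell^2$.

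Both model classes of [4] qualify. For $N(m,I/d)$ we can take $k=d$ and constant $\lambda$. The image of this Gaussian under a $\kappa$-bi-Lipschitz map into $\mathbb R^{d'}$ has $\ell=O(\kappa/\sqrt d)$, $\operatorname{tr}\Sigma\ge\kappa^{-2}$ and $\|\Sigma\|\le\kappa^2/d$. So $k=\Omega(d)$ and $\lambda=\Omega(1)$ when $\kappa$ and $d'/d$ are bounded. For one such class and fixed $\varepsilon$, condition (1) allows sample sizes from a constant up to $\exp(\Omega(d^{1/8}))$.

**Theoretical analysis.** We begin with a statement about the population. Let $\nu=\sum_a(|V_a|/n)\mu_a$.

**Claim 3.1.** *Assume (E), (H) and (1), and let $p\in[1/(2n),1)$. For each class $a$ there are closed balls $B_a(x)$ centered at $x$, possibly empty, with the following properties. Write $d_a(z)=\mathbb P_{x\sim\mu_a}[z\in B_a(x)]$. Then $|\int d_a\,d\nu-p|\le\varepsilon p$. Moreover, for each fixed Borel $g:\mathbb R^d\to[0,1]$,*

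$$\Big|\int(\mathbf 1_{B_a(x)}-d_a)\,g\,d\nu\Big|\le\varepsilon\int d_a\,g\,d\nu+n^{-8}\tag{2}$$

*with probability at least $1-n^{-15}$ over $x\sim\mu_a$.*

**Remark 1.** Two queries from the same class may have almost disjoint neighborhoods. The claim says that a fixed test nevertheless cannot tell these neighborhoods apart. The main theorem extends this to all tests on the sample at once, including those chosen after seeing the graph.

**Theorem 3.2** (Block structure). *Assume (E), (H) and (1). With probability at least $1-n^{-5}$,*

$$\|(I-P)W\Delta^{-1/2}\|^2\le\varepsilon.\tag{3}$$

*Equivalently, every $f\in\mathbb R^n$ satisfies*
$$\sum_i\big((Wf)_i-\langle\pi_{y_i},f\rangle\big)^2\le\varepsilon\sum_j(1+h_j)f_j^2.$$

**Corollary 3.3** (No spurious clusters). *Whenever (3) holds:*

1. *Every labeling $f$ differs from a labeling that is constant on each class on at most a fraction $\widehat{\mathcal R}(f)+\sqrt{2\varepsilon}$ of the samples.*
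2. *If $\varepsilon<1/2$, the undirected neighbor graph has at most $M$ connected components.*
3. *If $M=1$, every $S\subset[n]$ with $|S|\le n/2$ is joined to its complement by at least $(1-5\sqrt\varepsilon)K|S|$ directed edges, counting both directions.*

**Remark 2.** A random bisection cuts about $K|S|$ edges, so the leading constant in part 3 is optimal. In part 1 the consistency error has coefficient one, while the population bounds of [1, 4] deteriorate as $\gamma\to0$. Here weak population expansion raises the dimension that is needed, but does not weaken the conclusion. The proofs are in Appendix A.

## 4 Expand and Connect for Source-free Unsupervised Domain Adaptation

Theorem 3.2 suggests using local structure to find the groups and confident predictions to name them.

### 4.1 Dataset Division

As in [1], the source model supplies pseudo-labels $\tilde y_i$ and a set $\mathcal S\subset[n]$ of confident, *source-like* samples. Both may depend arbitrarily on the data. We say that they have *lead* $\alpha$ if, for all $b\ne a$,

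$$\#\{i\in\mathcal S\cap V_a:\tilde y_i=a\}-\#\{i\in\mathcal S\cap V_a:\tilde y_i=b\}\ge\alpha n.$$

We say that the profiles are *$\beta$-distinct* if $\|\pi_a-\pi_b\|_1\ge\beta$ for all $a\neq b$. This holds, for example, if each class finds at least a fraction $1/2+\beta/4$ of its neighbors within itself.

### 4.2 Local Embedding and Global Voting

Given $M$ and $\beta>0$, the method has two steps.

1. Compute the rank-$M$ truncated singular value decomposition of $W\Delta^{-1/2}$, and call its rows $\hat b_1,\dots,\hat b_n$.
2. Set $t=\beta/(5\sqrt{2n})$. Label sample $i$ by the most frequent pseudo-label in $\{j\in\mathcal S:|\hat b_j-\hat b_i|\le2t\}$, breaking ties arbitrarily.

**Theorem 4.1.** *Assume (E), (H) and (1). With probability at least $1-n^{-5}$, the following holds for all $\mathcal S$ and $\tilde y$ simultaneously. If the profiles are $\beta$-distinct and the lead is $\alpha>400M\varepsilon/\beta^2$, then the method mislabels at most a fraction $400M\varepsilon/\beta^2$ of the target samples.*

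The bound contains neither the error of the source model nor the consistency error of the true labels, and both may be constants. It also contains no divergence between the source-like and the target-specific samples.

## 5 Ablation Analysis

We examine the two ingredients through examples, which are constructed in Appendix B. In each there is one class, $n\to\infty$, and (E) and (H) hold with universal $r,\gamma,\lambda$.

**Role of the dimension.** Expansion alone is not inherited.

**Proposition 5.1.** *Let $C\log n\le K\le\sqrt n$. There is such a class with $k=\Theta(\log^2n)$ for which, with probability $1-o(1)$, some labeling splits the sample into two parts of size $(1/2\pm o(1))n$ and has $\widehat{\mathcal R}\le0.01$.*

So the best exponent of $\log n$ in the dimension condition lies between $2$ and $8$. We do not determine it.

**Role of global voting.** A neighbor vote is nearly constant on a class, but its value is set by the hubs. This is one way in which a local method can amplify source bias.

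**Proposition 5.2.** *Let $K\le n^{1/4}$. There is such a class with $k=\Theta(\log^9n)$ for which, with probability $1-o(1)$, a set of at most $2n^{0.4}$ samples contains all the neighbors of every sample.*

If the source model is wrong on exactly this set, its accuracy tends to one while every neighbor vote is wrong. The vote of Section 4 gives the source-like samples equal weight and does not have this defect.

## 6 Conclusion

Under (E), (H) and (1), population expansion passes to the exact nearest-neighbor graph, and the graph is nearly a block model. This connects the assumption used to analyze local SFUDA methods with the graph that they compute.

The result has limits. It concerns fixed features, and expansion under Euclidean perturbations of those features with $q=0$. It does not cover expansion that comes only from semantic augmentations, or the dynamics of feature training. It also does not show that the neighbor profiles of different classes are distinct, which is a separate hypothesis in Theorem 4.1.

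## A Theoretical Details

Rescale so that $\ell=1$, and hence $r=\gamma\le1$. Write $L=\log n$ and $\zeta=n^{-10}$. Since $C_0L/\varepsilon^2\le K<n$, the number $n$ is large and $\varepsilon\ge n^{-1/2}$. The constants $C,c$ below do not depend on $C_0$. We write $\|\cdot\|_s$ for the $L^s$ norm of a random variable, and a bar denotes expectation.

### A.1 Consequences of Expansion

**Lemma A.1.** *Let $\mu$ be $(r,\gamma)$-expanding with $r=\gamma$. Let $f$ be continuous and $G$ measurable, with $|f(x')-f(x)|\le rG(x)$ whenever $|x'-x|\le r$. Then $\|f-\bar f\|_s\le8s\|G\|_s$ for every $s\ge1$ for which the right side is finite.*

*Proof.* Let $u=\min\{(f-\operatorname{med}f)_+,T\}$ and $u^*(x)=\max_{|x'-x|\le r}u(x')$. For $t>0$, the set $\{u>t\}$ has mass at most $1/2$, and its closed $r$-neighborhood lies in $\{u^*\ge t\}$. Thus $\mu(u^*\ge t)\ge(1+\gamma)\mu(u>t)$. Integrating, and using $u^*\le u+rG$, gives

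$$(1+\gamma)^{1/s}\|u\|_s\le\|u\|_s+r\|G\|_s.$$

Since $(1+\gamma)^{1/s}-1\ge\gamma/(2s)$, we get $\|u\|_s\le2s\|G\|_s$. Let $T\to\infty$ and repeat for $-f$. This gives $\|f-\operatorname{med}f\|_s\le4s\|G\|_s$. Replacing the median by the mean costs a factor of two. ∎

In particular, every class has moments of all orders, and

$$\|\langle e,x-m_a\rangle\|_s\le8s\quad(|e|=1),\qquad\|\Sigma_a\|\le256.\tag{4}$$

Suppose next that $H>0$ is bounded and that $\log H$ is $\eta$-Lipschitz, with $32s\eta\le1$. The lemma with $G=2\eta H$ gives $\|H-\bar H\|_s\le16s\eta\|H\|_s$. Therefore

$$\|H\|_s\le2\bar H,\qquad\|H-\bar H\|_s\le32s\eta\bar H.\tag{5}$$

The next lemma says that reweighting a class changes its low moments very little, however large the dimension is.

**Lemma A.2.** *Let $z$ be a centered sample from $\mu_b$, and let $\omega=\omega(z)\in[0,1]$. For unit vectors $e,e',e''$,*

$$\mathbb E[\omega|\langle e,z\rangle|]\le CL(\bar\omega+\zeta),\qquad \mathbb E[\omega|\langle e,z\rangle\langle e',z\rangle\langle e'',z\rangle|]\le CL^3(\bar\omega+\zeta),$$

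$$\|\mathbb E[\omega(zz^\top-\Sigma_b)]\|_F\le CL^2(\bar\omega+\zeta).$$

*Proof.* Take $s=10L$, so that $\zeta^{-1/s}<3$. For any random variable $Y$, Hölder's inequality gives

$$\mathbb E[\omega|Y|]\le\bar\omega^{1-1/s}\|Y\|_s\le3(\bar\omega+\zeta)\|Y\|_s.$$

The first two bounds now follow from (4).

For the third, let $Q$ be symmetric with $\|Q\|_F=1$. Lemma A.1 applies to $z^\top Qz$ with $G=2|Qz|+1$. The function $|Qz|$ is $1$-Lipschitz and has mean at most $16$, so $\|G\|_s\le Cs$. Hence $\|z^\top Qz-\operatorname{tr}Q\Sigma_b\|_s\le Cs^2$. Apply the Hölder bound and take the supremum over $Q$. ∎

### A.2 Distances Are Not Tied

Let $\varphi(u)=1/(1+e^{-u})$, which satisfies $|\varphi''|\le\varphi'\le\varphi\le1$. Let $x$ and $z$ be independent *centered* samples from $\mu_a$ and $\mu_b$. For measurable functions $g(z)\in[0,1]$ and $\psi(z)\in\mathbb R$, and a width $w>0$, define

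$$u=\frac{2\langle x,z\rangle-\psi(z)}w,\qquad F(x)=\mathbb E_z[g\,\varphi(u)],\qquad J(x)=\mathbb E_z[g\,\varphi'(u)].$$

These functions are defined on all of $\mathbb R^d$. Here $F$ is a smoothed mass above a threshold, and $J$ measures the mass within about $w$ of it. Differentiating and using Lemma A.2 shows that

$$\log(F+\zeta)\text{ and }\log(J+\zeta)\text{ are }(CL/w)\text{-Lipschitz}.\tag{6}$$

**Lemma A.3.** *There is a universal $C_1$ such that, if $w\ge C_1L^3\lambda^{-3/2}$ and $k\lambda^3\ge C_1L^4$, then*

$$\bar J\le\frac{CwL}{\sqrt{k\lambda^3}}(\bar F+\zeta)+\zeta.$$

*Proof.* Put $H=J+\zeta$, and consider the vector fields

$$m(x)=\frac w2\,\mathbb E_z[g\,\varphi(u)z],\qquad \xi(x)=m(x)-\bar J\,\Sigma_bx.$$

By Lemma A.2, $|m(x)|\le CwL(F(x)+\zeta)$. So (5) and (6) give

$$(\mathbb E|m|^2)^{1/2}\le CwL(\bar F+\zeta).\tag{7}$$

The Jacobian of $\xi$ is the symmetric matrix

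$$R(x)+(J(x)-\bar J)\Sigma_b,\qquad R(x)=\mathbb E_z[g\,\varphi'(u)(zz^\top-\Sigma_b)].$$

Lemma A.2 gives $\|R(x)\|_F\le CL^2H(x)$.

Let $e_1,\dots,e_k$ be an orthonormal basis of the range of $\Pi$, and let $\xi_i=\langle e_i,\xi\rangle$. The Hessian of $\xi_i$ is

$$\frac2w\,\mathbb E_z[g\,\varphi''(u)\langle e_i,z\rangle zz^\top],$$

whose norm is at most $CL^3H(x)/w$ by Lemma A.2. By (6), $H\le2H(x)$ on the unit ball around $x$. Thus Lemma A.1 applies to $\xi_i$ with

$$G_i(x)=|R(x)e_i|+256|J(x)-\bar J|+CL^3H(x)/w.$$

By (5) and (6), $\|H\|_2\le2\bar H$ and $\|J-\bar J\|_2\le CL\bar H/w$. Also $\sum_i|Re_i|^2\le\|R\|_F^2$. Taking $s=2$ and summing over $i$, we obtain

$$\Big(\sum_{i\le k}\operatorname{Var}\xi_i\Big)^{1/2}\le C\bar H\Big(L^2+\frac{\sqrt k\,L^3}w\Big)\le\frac12\bar H\sqrt{k\lambda^3},\tag{8}$$

where the last step holds for $C_1$ large enough.

On the other hand, (H) gives

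$$\sum_{i\le k}\operatorname{Var}\langle e_i,\Sigma_bx\rangle=\operatorname{tr}(\Pi\Sigma_b\Sigma_a\Sigma_b\Pi)\ge\lambda\operatorname{tr}\big((\Pi\Sigma_b\Pi)^2\big)\ge k\lambda^3.$$

Since $\bar J\,\Sigma_bx=m-\xi$, the triangle inequality with (7) and (8) yields

$$\bar J\sqrt{k\lambda^3}\le CwL(\bar F+\zeta)+\tfrac12(\bar J+\zeta)\sqrt{k\lambda^3}.$$

Rearranging proves the lemma. ∎

*Proof of Claim 3.1.* From here on, $x$ and $z$ are uncentered. Let $\theta=c_0\varepsilon$ for a small universal $c_0$, and let

$$w=C_2\big(L^3\lambda^{-3/2}+DL+L^2/\theta\big)$$

for a large universal $C_2\ge C_1$. If $C_0$ is large in terms of $c_0$ and $C_2$, then (1) implies $k\lambda^3\ge C_1L^4$ and $wL\le\theta\sqrt{k\lambda^3}$.

Fix $a$. For a number $\tau$, define

$$B_a(x)=\{z:|z-x|^2\le|x-m_a|^2-\tau\},$$

$$u_b=\frac{2\langle x-m_a,z-m_b\rangle-|z-m_a|^2-\tau}w,\qquad\sigma_b=\frac{2\langle x-m_a,m_b-m_a\rangle}w.$$

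Then $z\in B_a(x)$ exactly when $u_b+\sigma_b\ge0$. Let $F_b,J_b$ be the functions above, formed with $u_b$, $g$ and $z\sim\mu_b$. Put $\Phi(g)=\sum_b(|V_b|/n)\bar F_b$. As $\tau$ increases, $\Phi(1)$ decreases continuously from $1$ to $0$. Choose $\tau$ so that $\Phi(1)=p$.

Fix $g$. Apply Markov's inequality with $s=20L$ to (4) and to (5), using (6). Outside an event of probability $3n^{-19}$, we have for all $b$

$$|\sigma_b|\le1,\qquad|F_b(x)-\bar F_b|\le\theta(\bar F_b+\zeta),\qquad J_b(x)\le2(\bar J_b+\zeta).$$

For $|\sigma|\le1$ and all real $u$,

$$|\mathbf 1[u+\sigma\ge0]-\varphi(u)|\le6\varphi'(u).$$

Indeed, for $|u|>1$ the left side is $\varphi(-|u|)\le2\varphi'(u)$, and for $|u|\le1$ we have $6\varphi'(u)\ge1$.

Lemma A.3 gives $\bar J_b\le C\theta(\bar F_b+\zeta)+\zeta$. Write $N(x)=\int_{B_a(x)}g\,d\nu$. Averaging over $b$ shows that, outside the exceptional event,

$$|N(x)-\Phi(g)|\le C\theta\,\Phi(g)+C\zeta.$$

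Both $N$ and $\Phi(g)$ lie in $[0,1]$. So the same bound, with a larger $C$, holds for $\bar N=\int d_ag\,d\nu$ in place of $N(x)$. For $c_0$ small, it follows that $\Phi(g)\le2\bar N+C\zeta$, and then that $|N(x)-\bar N|\le\varepsilon\bar N+n^{-8}$. This is (2). Taking $g=1$ in the bound for $\bar N$ gives $|\int d_a\,d\nu-p|\le C\theta p+C\zeta\le\varepsilon p$. ∎

### A.3 From the Population to the Memory Bank

We use the following matrix Chernoff bound [21]. Let $X_j$ be independent positive semidefinite matrices of size at most $n$, with $\|X_j\|\le3$. Then

$$\mathbb P\Big[\Big\|\sum_jX_j\Big\|\ge T\Big]\le n\,2^{-T/3}\qquad\text{for }T\ge6\Big\|\sum_j\mathbb EX_j\Big\|.\tag{9}$$

*Proof of Theorem 3.2.* By adjusting $C_0$, it suffices to prove (3) with $C\varepsilon$ on the right, for $\varepsilon\le1/100$. Apply Claim 3.1 with $p=(1-8\varepsilon)K/n$. For sample indices $i$, abbreviate $B_i=B_{y_i}(x_i)$ and $d_i=d_{y_i}$. Define

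$$\delta(z)=K+\sum_{i=1}^nd_i(z),\qquad A=KW,\qquad A^0_{ij}=\mathbf 1[j\ne i,\ x_j\in B_i].$$

*Step 1: degrees.* By the claim with $g=1$,

$$(1-11\varepsilon)K\le n\,\nu(B_i)\le(1-5\varepsilon)K\tag{10}$$

with probability at least $1-n^{-15}$. Given $x_i$, row $i$ of $A^0$ consists of independent indicators, whose sum has mean within $1$ of $n\nu(B_i)$. Given $x_j$, column $j$ consists of independent indicators, whose sum has mean at least $\delta(x_j)-K-1$. By Bernstein's inequality and a union bound, with probability at least $1-n^{-12}$,

$$(1-13\varepsilon)K\le\sum_jA^0_{ij}\le K\quad\text{for all }i,\qquad K+\sum_iA^0_{ij}\ge\frac{\delta(x_j)}2\quad\text{for all }j.$$

If a closed ball around $x_i$ contains at most $K$ other samples, all of them are among its $K$ nearest neighbors. Hence $A^0\le A$ entrywise, and $\delta(x_j)\le2K(1+h_j)$.

The nonnegative matrix $A-A^0$ has row sums at most $13\varepsilon K$ and column sums at most $Kh_j$. Applying Cauchy–Schwarz in each row gives

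$$\|(A-A^0)(K\Delta)^{-1/2}\|^2\le13\varepsilon K.\tag{11}$$

*Step 2: independent queries and neighbors.* Define

$$Z_{ij}=\frac{\mathbf 1_{B_i}(x_j)-d_i(x_j)}{\sqrt{\delta(x_j)}}\quad(i\ne j),\qquad Z_{ii}=0.$$

Fix $Q\subset[n]$. Let $Z^Q$ keep the entries in $Q\times Q^c$ and set the others to zero. Given $(x_i)_{i\in Q}$, its columns $v(x_j)$, $j\notin Q$, are independent, where

$$v(z)=\delta(z)^{-1/2}\big(\mathbf 1_{B_i}(z)-d_i(z)\big)_{i\in Q}.$$

Let $\Gamma=\int vv^\top d\nu$. On the event (10),

$$\Gamma_{ii}\le\frac1K\Big(\nu(B_i)+\int d_i\,d\nu\Big)\le\frac2n.$$

For $i\ne i'$ in $Q$, condition on $x_{i'}$. Apply (2) to $x_i$, once with $g=\mathbf 1_{B_{i'}}/\delta$ and once with $g=d_{i'}/\delta$. With probability at least $1-2n^{-15}$,

$$|\Gamma_{ii'}|\le\varepsilon\int\frac{d_i\,(\mathbf 1_{B_{i'}}+d_{i'})}\delta\,d\nu+2n^{-8}.$$

Since $\sum_id_i\le\delta$, these bounds sum over $i$ to at most $2\varepsilon K/n+2n^{-7}$. The norm of a symmetric matrix is at most its largest absolute column sum. So, with probability at least $1-n^{-12}$,

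$$\|n\Gamma\|\le2\varepsilon K+3.$$

For each fixed $z$, Bernstein's inequality gives $\sum_{i\in Q}\mathbf 1_{B_i}(z)\le2\delta(z)$ with probability at least $1-n^{-15}$. Thus $|v(x_j)|^2\le3$ for all $j\notin Q$, with probability at least $1-n^{-14}$.

Conditionally on $(x_i)_{i\in Q}$, apply (9) to

$$X_j=v(x_j)v(x_j)^\top\,\mathbf 1[|v(x_j)|^2\le3],\qquad j\notin Q.$$

Their expectations sum to at most $n\Gamma$ in the semidefinite order, and $\varepsilon K\ge C_0L$. We conclude that $\|Z^Q\|^2\le C\varepsilon K$ with probability at least $1-n^{-10}$.

*Step 3: decoupling.* If $Q$ is a uniformly random subset of $[n]$, then $Z=4\,\mathbb E_QZ^Q$. By Markov's inequality, with probability at least $1-n^{-8}$ over the sample, the bound of Step 2 fails for at most a fraction $n^{-2}$ of the sets $Q$. Since $\|Z^Q\|\le n$ always, it follows that $\|Z\|^2\le C\varepsilon K$.

*Step 4: conclusion.* Let $N_{ij}=d_i(x_j)$ for all $i,j$. The rows of $N$ depend only on the class, so $(I-P)N=0$. Moreover,

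$$A-N=(A-A^0)+Z\operatorname{diag}\big(\delta(x_j)\big)^{1/2}-\operatorname{diag}(N_{jj}).$$

By (11) and the bound $\delta(x_j)\le2K(1+h_j)$,

$$\|(I-P)A(K\Delta)^{-1/2}\|\le\sqrt{13\varepsilon K}+\sqrt2\,\|Z\|+K^{-1/2}\le C\sqrt{\varepsilon K}.$$

Divide by $\sqrt K$. The failure probabilities sum to less than $n^{-5}$. ∎

### A.4 Consequences for Adaptation

*Proof of Corollary 3.3.* For part 1, let $Y$ be the one-hot matrix of $f$. Then $\|Y\|_F^2=n$ and $\|\Delta^{1/2}Y\|_F^2=2n$. By (3),

$$n(1-\widehat{\mathcal R}(f))=\langle Y,WY\rangle\le\langle Y,PWY\rangle+\sqrt{2\varepsilon}\,n.$$

Each $\pi_a$ is a probability vector, so

$$\langle Y,PWY\rangle=\sum_a\sum_l|V_a\cap f^{-1}(l)|\;\pi_a(f^{-1}(l))\le\sum_a\max_l|V_a\cap f^{-1}(l)|.$$

The right side counts the agreements of $f$ with its class-wise plurality. This proves part 1.

For part 2, let $f\in\mathbb R^n$ be constant on connected components. Then $Wf=f$ and $\sum_jh_jf_j^2=|f|^2$. So (3) gives $|f-Pf|^2\le2\varepsilon|f|^2$. For $\varepsilon<1/2$, the projection $P$ is therefore injective on the space of such vectors. That space has dimension at most $M$.

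For part 3, let $s=|S|$, $\eta=\sum_{j\in S}h_j$ and $\iota=\langle\mathbf 1_S,W\mathbf 1_S\rangle$. The number of crossing edges is $K(s+\eta-2\iota)$. If $\eta>4s$, this is at least $3Ks$, because $\iota\le s$. Otherwise (3) gives

$$\iota\le\frac{s\eta}n+\sqrt{\varepsilon s(s+\eta)}\le\frac\eta2+\sqrt{5\varepsilon}\,s,$$

and the bound follows. ∎

*Proof of Theorem 4.1.* Work on the event (3). Let $B=W\Delta^{-1/2}$, and let $\hat B$ be its truncation. Since $PB$ has rank at most $M$, we have $\|B-\hat B\|\le\|B-PB\|\le\sqrt\varepsilon$. So $\hat B-PB$ has rank at most $2M$ and norm at most $2\sqrt\varepsilon$, which gives $\|\hat B-PB\|_F^2\le8M\varepsilon$.

Row $i$ of $PB$ is $\pi_{y_i}\Delta^{-1/2}$. Call $i$ *bad* if $\hat b_i$ is farther than $t$ from this row, and *good* otherwise. There are at most $8M\varepsilon/t^2=400M\varepsilon n/\beta^2<\alpha n$ bad samples. For $a\ne b$, Cauchy–Schwarz gives

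$$|(\pi_a-\pi_b)\Delta^{-1/2}|\ge\frac\beta{\sqrt{\operatorname{tr}\Delta}}=5t.$$

Thus good samples of the same class are within $2t$ of each other, and good samples of different classes are at least $3t$ apart.

The voters for a good $i\in V_a$ therefore differ from $\mathcal S\cap V_a$ only in bad samples. Each bad sample changes the lead of label $a$ over any other label by at most one. So every good sample is labeled correctly. ∎

## B Additional Details for the Ablation Analysis

Both examples come from one family. Let $R$ be a large universal constant, let $T\to\infty$, and put $k'=\lceil T^2\rceil$. Draw $g\sim N(0,I_{k'})$ and $E\sim\mathrm{Exp}(1)$ independently, and set

$$v=\frac g{\max\{|g|,\sqrt{k'}/2\}},\qquad s=(T-E)\,\mathbf 1[T-E>R],\qquad x=(sv,\ \operatorname{sign}g_1).$$

**Assumption (E).** The law of $(g,E)$ has Poincaré constant $4$, by tensorization. Let $S$ have mass $\mu(S)\le1/2$, and let $S'$ be its $2$-neighborhood. The Poincaré inequality for $(1-\operatorname{dist}(\cdot,S)/2)_+$ gives $\mu(S'\setminus S)\ge\mu(S)(1-\mu(S'))$. This implies $\mu(S')\ge\frac54\mu(S)$.

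The map $g\mapsto v$ is $(2/\sqrt{k'})$-Lipschitz. So moving $(g,E)$ by at most $3$ moves $x$ by at most $(3+R)+6+2$. Hence the law of $x$ is $(R+11,1/4)$-expanding.

**Assumption (H).** By sign symmetry, each of the coordinates $2,\dots,k'$ is uncorrelated with all other coordinates. Each has variance $\mathbb E[s^2|v|^2]/k'\ge1/2$. So (H) holds with $k=k'-1$ and a universal $\lambda$.

We also use two Gaussian tail bounds. For fixed $z$ with $|z|\le T$ and for $t>0$,

$$\mathbb P[|v|<1]\le e^{-ck'},\qquad\mathbb P[\langle z,v\rangle\ge t]\le e^{-t^2/8}.\tag{12}$$

*Proof of Proposition 5.1.* Take $T=R+\log(n/(4K))$, so that $k=\Theta(\log^2n)$. Each of the two atoms $(0,\pm1)$ has mass $2K/n$. With probability $1-o(1)$, each is sampled more than $K$ times.

Consider a query $(z,\sigma)$. The atom $(0,\sigma)$ is at distance $|z|$, and the other atom is strictly farther. A sample with $s>0$ and $|v|=1$ can be within distance $|z|$ only if $\langle z,v\rangle\ge s/2$. On $(R,T]$, the density of $s$ is $(4K/n)e^{s-R}$. By (12), the expected number of samples with $s>0$ within this distance is at most

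$$4K\int_R^\infty e^{s-R-s^2/32}\,ds+ne^{-ck'}\le\frac K{200}$$

for $R$ large enough. By a Chernoff bound and a union bound, with probability $1-o(1)$ every sample has at least $0.99K$ of its neighbors at the atom of its own sign. The labeling by the last coordinate has the stated properties. ∎

*Proof of Proposition 5.2.* Take $T=L^{9/2}$, where $L=\log n$. With probability $1-o(1)$, all of the following hold:

- Every sample has $|v_i|=1$ and $E_i\le2L$.
- Every pair $i\ne j$ has $|\langle s_iv_i,s_jv_j\rangle|\le CT\sqrt L$, by (12).
- More than $K$ samples have $E_j\ge0.7L$.
- At most $2n^{0.4}$ samples have $E_j\ge0.6L$.

On this event, for all $i\neq j$,

$$|x_i-x_j|^2=s_i^2+T^2-2TE_j+O(T\sqrt L).$$

For large $n$, each sample with $E_j\ge0.7L$ is therefore closer to $x_i$ than any other sample with $E_j<0.6L$. So all neighbors lie in $\{j:E_j\ge0.6L\}$. ∎
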